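# RAL: Relabeled Assisted Learning and the Price of Private Objective Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Organizations that hold different features of the same objects can assist one another by exchanging residuals and fitted values. Gradient Assisted Learning (GAL) lets each of them fit the residuals with its own undisclosed loss. However, its convergence theory uses one common loss, and the method can stall when the losses differ. In this work, we determine which convex local losses allow the oracle risk to be reached. The answer depends only on the set of slopes of the loss. If this set has arbitrarily small gaps relative to some scale, one protocol reaches the oracle without knowing the losses, in a number of rounds independent of the sample size and the model classes. Otherwise, as for the absolute and quantile losses, the minimax excess training risk is of exact order $\sqrt{H/N}$, where $N$ is the sample size and $H$ is the entropy of the local models. This floor persists for exponentially many rounds, even if the loss is disclosed, and a simple random relabeling attains it. For a nonparametric family that includes the standard differentiable losses, we also show that polynomially many rounds suffice when the losses are unknown.

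## 1 Introduction

A hospital, a bank, and an insurer may each own a regression pipeline that they are willing to run for a partner but not to reveal or modify. Gradient Assisted Learning, proposed by Diao, Ding, and Tarokh [1], was designed for this situation. The organization to be assisted, Alice, broadcasts pseudo-residuals. The others fit them with private data, models, and objective functions, and Alice combines the fitted values.

The privacy of the objective functions has had no theoretical support. The convergence theorem in [1] concerns an abstraction in which every organization minimizes Alice's loss. The experiments in [1] show that the difference matters. On CIFAR10, the accuracy is 74.3% with squared local losses and 27.8% with absolute local losses, which is below the 46.3% that Alice obtains alone. It is natural to ask whether this is a defect of the algorithm or a limit on all assistance.

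Our approach is as follows. Alice cannot change an organization's loss $\ell$, but she can choose the labels. To first order, an organization that receives labels $r$ looks for a model correlated with $\ell'(r)$. Alice therefore wants labels for which $\ell'(r)$ is proportional to her pseudo-residual. If the slopes of $\ell$ have no gaps, such labels essentially exist, and the difficulty is to find them without knowing $\ell$. If the slopes have gaps, Alice can imitate the missing slopes only on average, and the organization fits the resulting noise. We call this approach Relabeled Assisted Learning (RAL). Our main contributions are the following.

- We characterize the local losses that permit oracle performance, among all convex coercive losses of the fitting error. One protocol works for all of them, and different organizations may use different losses (Theorem 1).
- For every other such loss, we determine the minimax error up to constants. The lower bound holds for arbitrary adaptive randomized protocols, and an efficient modification of GAL matches it (Theorems 2 and 3).
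- We show that unknown regular losses need only polynomially many rounds, although Alice never observes a loss value or a derivative and the model classes may be nonconvex (Theorem 4).

## 2 Related work

**Assisted Learning** The framework was introduced in [2] and extended to general supervised losses in [1]. Later work proves convergence rates and statistical guarantees for additive-effect models [3] and for high-dimensional data with missing blocks [4]. In these analyses, the participants minimize a common objective. To our knowledge, no earlier result gives a guarantee or an impossibility theorem for undisclosed local losses.

**Gradient Boosting** Boosting theory [5–8] assumes that the base learner minimizes the booster's loss or returns a direction aligned with its gradient. Nock and Mansour [9] allow almost any loss for the booster, given a weak learning assumption. We study whether such an assumption can be met when the base learner pursues a different loss. Werner and Ruckdeschel [10] discuss a related mismatch in variable selection. Our outer loop is a standard rescaled greedy step [11].

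**Agnostic Boosting** Random relabeling is an established way to pass gradients to a binary classifier [12–14], and our random rule builds on it. We extend it to real-valued learners with undisclosed losses and show that its error is unavoidable exactly when the slopes have gaps. The noise analysis uses an offset process, as in [15].

**Optimistic Elimination** The search in Theorem 4 follows the pattern of eluder dimension and low-rank elimination arguments [16, 17]. The new points are two equality constraints that fitted values impose on a hidden loss, and low-rank approximations that do not depend on the model class. One step of our lower bound is a leave-one-out count in the style of [18].

## 3 Relabeled Assisted Learning

### 3.1 Notation

There are $N$ objects and $M$ organizations, the first of which is Alice. We identify a model with its vector of fitted values in $\mathbb R^N$. Let $\mathbb E_N$ denote the average over the objects. We write $\langle a,b\rangle=\mathbb E_N[ab]$, $\|a\|_1=\mathbb E_N|a|$, and $\|a\|_2^2=\langle a,a\rangle$. Scalar functions act on vectors entrywise.

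Alice's risk is $\mathcal L(F)=\mathbb E_N L(y,F)$. We assume that $L(y,\cdot)$ is nonnegative, convex, and 1-Lipschitz with a 1-Lipschitz derivative, and that $\mathcal L(0)\le1$. The logistic and Huber losses are examples, after normalization. The pseudo-residual at $F$ is $g=-\partial L(y,F)/\partial F\in[-1,1]^N$.

Organization $m$ has a class $\mathcal F_m\subseteq\mathbb R^N$ that contains $0$ and is closed under multiplication by real numbers. This holds for linear models, regression trees, and networks with a linear output layer. Its local loss $\ell_m:\mathbb R\to[0,\infty)$ is convex, vanishes at $0$, and tends to infinity at $\pm\infty$.

Let $\operatorname{clip}$ denote truncation to $[-1,1]$. We say that $\mathcal F_m$ has *entropy at most* $H\ge1$ if $\operatorname{clip}(\mathcal F_m)$ has a subset of size at most $e^H$ that is $1/N$-dense in $\|\cdot\|_1$. For a class of pseudo-dimension $d$, one can take $H=O(d\log(eN))$ [19].

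### 3.2 Problem

In each round, Alice sends one label vector $r\in\mathbb R^N$ to each organization. Define the *gain* of $f$ by

$$\Gamma_m(r,f)=\mathbb E_N\big[\ell_m(r)-\ell_m(r-f)\big].$$

Organization $m$ replies with some $f\in\mathcal F_m$ such that

$$\Gamma_m(r,f)\ge\theta\sup_{f'\in\mathcal F_m}\Gamma_m(r,f'), \tag{1}$$

where $\theta\in(0,1]$ is fixed. The case $\theta=1$ is the exact fitting used in GAL.

A *protocol* chooses the labels adaptively, possibly at random. As in GAL, its output $\hat F$ is a linear combination of the replies. For $B\ge1$, the oracle risk is

$$\mathcal L_B=\inf\Big\{\mathcal L\Big(\sum_j f_j\Big):\ f_j\in\textstyle\bigcup_m\mathcal F_m,\ \ \displaystyle\sum_j\|f_j\|_\infty\le B\Big\},$$

where the sums are finite. As $B\to\infty$, it decreases to the infimum over $\operatorname{span}(\mathcal F_1,\dots,\mathcal F_M)$, which is the benchmark of [1].

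Let $S(\ell)$ be the set of values of $\ell'$ at points where $\ell$ is differentiable. The *gap index* of $\ell$ is

$$\delta(\ell)=\inf_{t>0}\ \max_{|u|\le1}\ \frac{\operatorname{dist}(tu,S(\ell))}{t}.$$

Every differentiable loss has index $0$. Every piecewise linear loss with finitely many pieces has a positive index.

### 3.3 The RAL Algorithm

**Algorithm 1** (RAL, as run by Alice)

*Learning Stage.* Set $F=0$ and repeat the following phase.

1. Compute the pseudo-residual $g$ at $F$.
2. Use a *labeling rule* to turn $g$ into labels for one or more rounds, and collect the replies $f_1,f_2,\dots$
3. Replace $F$ by a minimizer of $\mathcal L$ among the vectors $sF+\sum_j\eta_jf_j$ with $s\in[0,1]$, $\eta_j\ge0$, and $\sum_j\eta_j\le1$.

*Prediction Stage.* Each organization evaluates its fitted models on the new object. Alice combines the values with the stored coefficients.

The organizations behave exactly as they do in GAL. We give three labeling rules.

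**Codebook rule.** A codebook is a rational vector $(\rho_{-k},\dots,\rho_k)$ with $k\ge1$. It assigns to object $i$ the label $\rho_j$, where $j$ is an integer nearest to $kg_i$. Fix an enumeration of all codebooks. In phase $n$, Alice broadcasts the labels given by each of the first $n$ codebooks.

**Theorem 1.** *Assume that $\delta(\ell_m)=0$ for all $m$. For all $B\ge1$ and $\varepsilon\in(0,1)$, RAL with the codebook rule satisfies $\mathcal L(F)\le\mathcal L_B+\varepsilon$ after a number of rounds that depends only on $B/\varepsilon$, $\theta$, and the set $\{\ell_1,\dots,\ell_M\}$. In particular, $\mathcal L(F)$ converges to the infimum of $\mathcal L$ over $\operatorname{span}(\mathcal F_1,\dots,\mathcal F_M)$.*

The protocol uses none of these quantities. The next result shows that the condition on the losses is necessary.

**Theorem 2.** *Assume that $\delta(\ell)>0$. There are constants $c,C>0$ and an integer $N_0$, depending only on $\delta(\ell)$, with the following property. Let $N$ be a multiple of $N_0$, and let $C\log N\le H\le N$. For every protocol with at most $e^{cH}$ rounds, there is an instance with two organizations, local loss $\ell$, exact fitting, and entropy at most $H$, on which*

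$$\mathcal L(\hat F)\ge\mathcal L_1+c\sqrt{H/N}$$

*with probability at least $1/2$. The protocol may know $\ell$.*

**Random rule.** Let $p_m=\ell_m(-1)/(\ell_m(1)+\ell_m(-1))$. This number is $1/2$ for every even loss. An organization with an asymmetric loss is asked to disclose it. Given a parameter $\kappa\ge3$, each phase has one round. Alice sends organization $m$ the labels $r_i=\sigma_iV_i$, where all variables are independent, $V_i$ is uniform on $[0,1]$, $\sigma_i\in\{-1,1\}$, and

$$\mathbb P(\sigma_i=1)=p_m+\frac{\min(p_m,1-p_m)}{12\kappa}\,g_i .$$

**Theorem 3.** *Assume that all classes have entropy at most $H$, and that $\max\ell_m(\pm3)\le\kappa\min\ell_m(\pm1)$ with $\ell_m(\pm1)>0$ for all $m$. After $T$ rounds, RAL with the random rule satisfies*

$$\mathbb E\big(\mathcal L(F)-\mathcal L_B\big)_+\le\max\Big\{\frac{96\kappa^2B^2}{\theta T},\ 76\,\kappa^3B\sqrt{\frac{H}{\theta N}}\Big\}.$$

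Let $\mathcal E_\ell(N,H,T)$ be the minimax value of $\mathbb E(\mathcal L(\hat F)-\mathcal L_1)_+$ for $T$-round protocols that may know $\ell$. The worst case is over instances with local loss $\ell$, exact fitting, and entropy at most $H$.

**Corollary 1 (Dichotomy).** *Every local loss $\ell$ satisfies exactly one of the following.*

1. *$\delta(\ell)=0$, and $\sup_{N,H}\mathcal E_\ell(N,H,T)\to0$ as $T\to\infty$.*
2. *$\delta(\ell)>0$, and $\mathcal E_\ell(N,H,T)=\Theta_\ell\big(\sqrt{H/N}\big)$ for all $N,H$ as in Theorem 2 and all $\sqrt{N/H}\le T\le e^{cH}$.*

The corollary follows from Theorems 1–3. If $\ell$ vanishes at $1$ or $-1$, Alice multiplies her labels and divides the replies by a large constant $a$, and Theorem 3 applies to the loss $\ell(a\,\cdot)$.

The codebook rule searches blindly, so Theorem 1 gives no useful rate. We now show that the replies reveal enough about the loss to make the number of rounds polynomial.

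For $q\ge2$, let $\mathcal C_q$ be the set of continuous nondecreasing functions $\psi$ with $\psi(0)=0$ that satisfy the following.

- (R1) $1/q\le|\psi(\pm1)|\le1$.
- (R2) $|\psi(\lambda x)|\le\lambda^q|\psi(x)|$ for all $x\in\mathbb R$ and $\lambda\ge1$.
- (R3) On $0<|x|<1$, $\psi$ is twice continuously differentiable, $x\psi'(x)/\psi(x)\ge1/q$, and $x^2|\psi''(x)|\le q^2|\psi(x)|$.

A loss is *$q$-regular* if it is differentiable and a positive multiple of its derivative belongs to $\mathcal C_q$. This is an infinite-dimensional family.

**Elimination rule.** Let $\gamma=\varepsilon/B$ and $t=2^{-q}/q$. The thresholds $\tau,\rho,\mu$ are specified in (7). For $A\ge1$, define

$$U_A(g,f)=\langle g,f\rangle-2\,\mathbb E_N\big[|f|\,\mathbf 1\{|f|>A\}\big].$$

In each phase, Alice runs the following search with each organization, in parallel. The *candidates* are initially all pairs $(\psi,h)\in\mathcal C_q\times[-1,1]^N$ with $\langle g,h\rangle\ge\gamma$. While a candidate remains, she picks one, sends $r=\psi^{-1}(tg)$, and receives $f$.

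- If $U_2(g,f)\ge\mu$, the reply is *useful*, and the search ends.
- Otherwise, if $\|f\|_1\le\rho$, the reply is *silent*. She keeps only the candidates $(\psi',h')$ with $|\langle\psi'(r),h'\rangle|\le\tau$.
- Otherwise, the reply is *loud*. She keeps only the candidates $(\psi',h')$ with $\langle\psi'(r-f),f\rangle=0$.

In these two conditions, the prime only marks another candidate.

**Theorem 4.** *Assume that all local losses are $q$-regular. Assume also that every reply satisfies (1) and has the largest gain among its own multiples, which is automatic when $\theta=1$. Then RAL with the elimination rule satisfies $\mathcal L(F)\le\mathcal L_B+\varepsilon$ after at most*

$$C_q\,\theta^{-6(q+1)}\,(B/\varepsilon)^{18(q+1)^2}\log^6(eN)$$

*rounds, for all $B\ge1$ and $\varepsilon\in(0,1)$. Here $C_q$ depends only on $q$.*

The bound does not depend on $M$, the number of features, or the entropy. The proofs are given in Appendix B.

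## 4 Case Studies

The examples in this section are analytical.

**A stall of GAL** Let $N=3$ and $y=(1,-\frac12,-\frac12)$, and let Alice's risk be the Huber loss with threshold $1$. Alice fits constants by least squares. Bob fits multiples of $v=(1,4,4)$ with the loss $x^4$.

GAL starts at the mean of $y$, which is $0$, and broadcasts $g=y$. Alice's fit is $0$. Bob's fit is also $0$, because $\sum_iy_i^3v_i=0$. Hence GAL never moves, although $y=(3\cdot\mathbf 1-v)/2$ can be fitted exactly. Since $\delta(x^4)=0$, this failure is due to the algorithm, and Theorems 1 and 4 remove it.

**Common losses** The table applies our results to standard losses. The Huber threshold is $1$.

| Local loss | Gap index | Attainable excess risk |
|---|---|---|
| $\lvert x\rvert^p$ with $p>1$, Huber, log-cosh, expectile | $0$ | any $\varepsilon$, in polynomially many rounds |
| $\lvert x\rvert+x^2$ | $0$ | any $\varepsilon$ |
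| absolute, quantile, $\epsilon$-insensitive | positive | $\Theta(\sqrt{H/N})$ |
| $\lvert x\rvert+\mathrm{Huber}(x)$ | positive | $\Theta(\sqrt{H/N})$ |

The second and fourth rows have the same kink and agree on $[-1,1]$. Thus differentiability alone does not decide the answer. The first and third rows also separate the losses $|x|^p$ tested in [1]: only $p=1$ has a floor.

## 5 Conclusion

We determined when organizations with private convex objectives can bring Alice to her oracle risk. They can do so exactly when the gap indices of their losses vanish, and polynomially many rounds suffice for regular losses. For all other losses, the optimal error is of order $\sqrt{H/N}$, and random relabeling attains it with one fit per update.

# Appendix

## A Additional Discussions

**Scope.** Our results concern the training risk, scalar predictions, and unpenalized local losses of the fitting error. The floor $\sqrt{H/N}$ has the usual order of the sampling error for a class of entropy $H$. In this sense, Theorem 3 says that the loss mismatch can be reduced to the level of statistical noise, while Theorem 2 says that gaps prevent going further.

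**Computation.** The random rule takes $O(N)$ time per label vector. Theorem 4 bounds only the number of rounds. Choosing a candidate is a nonconvex problem, and we do not give an efficient method for it. We have not tried to optimize the exponent.

## B Theoretical Analysis

Auxiliary symbols are local to each proof. We drop the index $m$ when one organization is fixed. Write $\Delta(F)=\mathcal L(F)-\mathcal L_B$. The risk in Algorithm 1 never increases, so $\Delta(F)\le1$ throughout.

**Lemma 1.** *Consider any phase of Algorithm 1.*

*(i) If $0<\gamma<\Delta(F)/B$, then some $\mathcal F_m$ contains an $h$ with $\|h\|_\infty\le1$ and $\langle g,h\rangle\ge\gamma$.*

*(ii) If a reply satisfies $U_A(g,f)\ge\beta$ with $0<\beta\le1\le A$, then the phase lowers the risk by at least $\beta^2/(2A^2)$.*

*Proof.* The set in Step 3 is closed under multiplication by numbers in $[0,1]$. Hence $\lambda\mapsto\mathcal L(\lambda F)$ is minimized over $[0,1]$ at $\lambda=1$, which gives $\langle g,F\rangle\ge0$. This also holds initially.

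Take $F^*=\sum_jf_j$ as in the definition of $\mathcal L_B$, with $\mathcal L(F)-\mathcal L(F^*)>\gamma B$. By convexity,

$$\gamma B<\langle g,F^*-F\rangle\le\sum_j\langle g,f_j\rangle .$$

So some $h=f_j/\|f_j\|_\infty$ satisfies (i).

For (ii), the assumptions on $L$ give

$$\mathcal L(F)-\mathcal L(F+\eta f)\ge\eta\langle g,f\rangle-\mathbb E_N\min\{\eta^2f^2/2,\ 2\eta|f|\}\ge\eta\,U_A(g,f)-\eta^2A^2/2 .$$

Take $\eta=\beta/A^2$. ∎

### B.1 Proof of Theorem 1

Fix a loss $\ell$ with $\delta(\ell)=0$, and let $\gamma=\varepsilon/B$ and $\zeta=\gamma/8$. We construct a codebook and constants $A,\beta$ that depend only on $\ell,\gamma,\theta$. They will have the property that the reply satisfies $U_A(g,f)\ge\beta$ whenever the class contains an $h$ as in Lemma 1(i).

Choose $t>0$ such that $\operatorname{dist}(tu,S(\ell))\le\zeta t$ for all $|u|\le6$. Then $\ell$ has slopes at least $5t$ and at most $-5t$, so $\ell(x)\ge5t|x|-C_0$ for some $C_0$. For $|u|\le1$, let $x(u)$ minimize $\ell(x)-tux$. These points lie in a bounded set, and $tu\in\partial\ell(x(u))$.

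The interior of a subdifferential contains no element of $S(\ell)$. Hence every subdifferential that meets $[-t,t]$ has length at most $2\zeta t$. It follows that there is a $c\in(0,1/2]$ such that

$$|s-tu|\le3\zeta t\quad\text{whenever } |u|\le1,\ \ |x-x(u)|\le2c,\ \ s\in\partial\ell(x). \tag{2}$$

Otherwise, letting $c\to0$ along a convergent subsequence would produce a subdifferential that meets $[-t,t]$ and has length at least $3\zeta t$.

Let $0<\xi\le\min(c,\zeta)$. Take a codebook with $k\ge1/\xi$ and $|\rho_j-x(j/k)|\le\xi$ for all $j$. Then each label $r_i$ is within $\xi$ of $x(u_i)$ for some $u_i\in[-1,1]$ with $|u_i-g_i|\le\xi$. By (2),

$$\Gamma(r,ch)\ge ct\big(\langle g,h\rangle-3\zeta-\xi\big)\ge ct\gamma/2 .$$

We next bound the gain of the reply from above. The labels are bounded independently of $\xi$. So there is an $A\ge1$, independent of $\xi$, such that $|f_i|>A$ implies

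$$\ell(r_i)-\ell(r_i-f_i)\le-3t|f_i|\le tg_if_i-2t|f_i| .$$

For $|f_i|\le A$, the subgradient inequality at $x(u_i)$ and the local Lipschitz continuity of $\ell$ give

$$\ell(r_i)-\ell(r_i-f_i)\le tg_if_i+C_1\xi ,$$

where $C_1$ is independent of $\xi$. Averaging and using (1), we obtain

$$t\,U_A(g,f)\ge\Gamma(r,f)-C_1\xi\ge\theta ct\gamma/2-C_1\xi .$$

For small enough $\xi$, the required property holds with $\beta=\theta c\gamma/4$.

Let $n_0$ be the largest position in the enumeration among the codebooks constructed for $\ell_1,\dots,\ell_M$. Let $d_0$ be the smallest of the corresponding numbers $\beta^2/(2A^2)$. By Lemma 1, every phase $n\ge n_0$ that starts with $\Delta(F)>\varepsilon$ lowers the risk by at least $d_0$. Therefore $\Delta(F)\le\varepsilon$ after at most $(n_0+1/d_0+1)^2$ rounds. The last claim follows because $B$ and $\varepsilon$ are arbitrary. ∎

### B.2 Proof of Theorem 2

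We hide one informative feature among random features that are useless to Alice. For any labels, the gaps allow us to turn the informative feature into a useless one that fits at least as well and is nearly uniformly distributed.

**The instance.** Let $\delta=\delta(\ell)$, $k=\lceil1/\delta\rceil$, $J=2k+1$, and $N_0=6J$. Write $N=2Jn$, so that $3$ divides $n$. Divide the objects into *levels* $j=-k,\dots,k$ of size $2n$. On level $j$, set $y=u_j:=j/k$.

Alice's class is $\{0\}$. Her loss is the smoothed hinge $L(y,F)=\Psi(yF)$, where $\Psi(z)=1-z$ for $z\le1/2$ and $\Psi(z)=(3/2-z)_+^2/2$ otherwise. Since $\Psi(z)\ge1-z$, every $F\perp y$ has $\mathcal L(F)\ge1$.

Let $\nu$ be an integer with $1\le\nu\le n/(6J)$, and put

$$x=\nu^2/n,\qquad \Lambda=(n+1)^{6J}e^{72J^3x},\qquad K=\lceil\Lambda e^{3x}\rceil .$$

We draw $h\in\{-1,0,1\}^N$ as follows. Each level receives $2n/3$ copies of each value, except that on level $k$ we replace $\nu$ zeros by ones. The values are arranged uniformly at random and independently within the levels. Then $\mathcal L(h/2)=1-\nu/(2N)$.

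Independently, draw $z_1,\dots,z_K$ from the uniform distribution $P$ on $\{-1,0,1\}^N$. Bob's class consists of the multiples of $h$ and of those $z_i$ that are orthogonal to $y$. If all his replies are orthogonal to $y$, then

$$\mathcal L(\hat F)\ge\mathcal L_1+\nu/(2N). \tag{3}$$

**Lemma 2.** *Fix $r\in\mathbb R^N$ and $\sigma\in\{-1,1\}$. There are a random vector $h'\in\{-1,0,1\}^N$ and an event $G$ with $\mathbb P(G^c)\le12Je^{-2x}$ such that:*

*(i) on $G$, we have $h'\perp y$ and $\Gamma(r,ch')\ge\Gamma(r,c\sigma h)$ for all $c>0$;*

*(ii) $\mathbb P(G,\ h'=z)\le\Lambda P(z)$ for all $z$.*

*Proof.* Sort each level by $r$, and split it into a lower and an upper *cell* of size $n$. Let $s_j$ be the right derivative of $\ell$ at a point between the labels of the two cells of level $j$. Then $s_j$ lies in the closure of $S(\ell)$.

We modify $\sigma h$ by two kinds of moves. By convexity, they have the following effects for every $c>0$.

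- Changing a $-1$ to $0$ in the upper cell changes the gain at scale $c$ by $(\ell(r_i+c)-\ell(r_i))/N\ge cs_j/N$.
- Changing a $1$ to $0$ in the lower cell changes it by $(\ell(r_i-c)-\ell(r_i))/N\ge-cs_j/N$.

Thus, if enough entries are available, we can change the sum on level $j$ by an integer $a_j$ and change the gain by at least $cs_ja_j/N$. We claim that there are integers, depending only on $r$ and $\sigma$, with

$$\sum_ju_ja_j=-\sigma\nu,\qquad\sum_js_ja_j\ge0,\qquad|a_j|\le J\nu .$$

Let $\lambda=s_k$. If $\lambda=0$, take $a_k=-\sigma\nu$ and all other $a_j=0$.

If $\lambda\ne0$, the definition of $\delta$ gives a $u\in[-1,1]$ with $\operatorname{dist}(\lambda u,S(\ell))\ge\delta|\lambda|$. The nearest $u_j$ is within $\delta/2$ of $u$. Hence $|s_j-\lambda u_j|\ge\delta|\lambda|/2$, and in particular $j\ne k$. Set

$$a_j=2k\nu\operatorname{sign}(s_j-\lambda u_j),\qquad a_k=-\sigma\nu-u_ja_j ,$$

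and set the others to zero. Then

$$s_ja_j+s_ka_k=(s_j-\lambda u_j)a_j-\lambda\sigma\nu\ge|\lambda|\nu(\delta k-1)\ge0,$$

which proves the claim.

For each cell and each of the three values, the count in $\sigma h$ is hypergeometric, with mean within $\nu/2$ of $n/3$. Let $G$ be the event that all $6J$ counts are within $\nu$ of their means. Hoeffding's inequality for sampling without replacement [20] bounds each failure probability by $2e^{-2\nu^2/n}$. On $G$, every count is at least $n/3-3\nu/2\ge J\nu$. So we can make the moves at uniformly chosen eligible entries, and we call the result $h'$. This proves (i).

On $G$, all cell counts of $h'$ are within $2J\nu$ of $n/3$. The construction is invariant under permutations within cells. Hence $\mathbb P(G,h'=z)\le P(z)/P(\mathcal T_z)$, where $\mathcal T_z$ is the set of vectors with the same cell counts as $z$.

By the method of types [21], $n$ uniform ternary symbols have a given empirical distribution $\pi$ with probability at least $(n+1)^{-3}e^{-n\,\mathrm{KL}(\pi\|\mathrm{unif})}$. For the counts in question,

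$$n\,\mathrm{KL}(\pi\|\mathrm{unif})\le3n\sum_a(\pi_a-1/3)^2\le36J^2x .$$

Multiplying over the $2J$ cells gives $P(\mathcal T_z)\ge1/\Lambda$, which proves (ii). ∎

**A reference run.** Fix Alice's random seed and let $T\le e^x$. Define the *score* of $z$ on labels $r$ as $\max_{c\in\mathbb R}\Gamma(r,cz)$.

Given a list of vectors, let Bob select a vector of largest score among $0$ and the listed vectors orthogonal to $y$. He breaks ties by a fixed order on $\{-1,0,1\}^N$, and returns an optimal multiple chosen by a fixed rule. The *reference run* is the interaction with the list $z_1,\dots,z_K$.

Let $\mathcal W$ be the set of ternary vectors $z\perp y$ whose score strictly exceeds that of Bob's selection in some round of the reference run. We claim that

$$\mathbb E\,P(\mathcal W)\le T/(K+1). \tag{4}$$

Draw an independent $z_0\sim P$, and suppose that $z_0\in\mathcal W$. Then $z_0$ differs from $z_1,\dots,z_K$. It is also selected in some round of the run with the list $z_0,\dots,z_K$, because that run agrees with the reference run until $z_0$ is first selected. At most $T$ of the $K+1$ listed vectors can be both unrepeated and selected. So (4) follows by exchangeability.

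**The actual run.** Bob now follows the same rule, unless $h$ has a strictly larger score than his selection. In that case he returns an optimal multiple of $h$. This is exact fitting over his class.

The actual run agrees with the reference run unless, for some reference labels $r$, some sign $\sigma$, and some $c>0$, the gain of $c\sigma h$ exceeds the score of the selection. By Lemma 2(i), this implies that $G$ fails or $h'\in\mathcal W$. Since $h$ is independent of the reference run, Lemma 2(ii) and (4) bound the probability of disagreement by

$$2T\Big(12Je^{-2x}+\frac{\Lambda T}{K+1}\Big)\le26Je^{-x}.$$

When the runs agree, all replies are orthogonal to $y$, and (3) holds.

**Parameters.** The clipped class is a union of at most $K+1$ segments $[-1,1]\cdot z$. Its entropy is therefore at most $\log((K+1)(2N+1))\le C_1(x+\log N)$, where $C_1$ depends only on $J$.

Take $\nu=\lfloor\sqrt{c_1Hn}\rfloor$. Choose $c_1$ so small that $2c_1C_1\le1$ and $\nu\le n/(6J)$ for all $H\le N$. If $H\ge C\log N$ with $C$ large, then $c_1H/4\le x\le c_1H$, the entropy is at most $H$, and $26Je^{-x}\le1/2$. Moreover, $\nu/(2N)\ge c\sqrt{H/N}$ and $e^{cH}\le e^x$ for small $c$.

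Averaging over the seed, and then fixing a suitable realization of $h,z_1,\dots,z_K$, completes the proof. ∎

### B.3 Proof of Theorem 3

Fix a phase with $\Delta=\Delta(F)>0$, and condition on the past. Let $0<\gamma<\Delta/B$, and consider the organization and the vector $h$ given by Lemma 1(i).

Normalize its loss so that $\min\ell(\pm1)=1$. Then $\ell$ is $\kappa$-Lipschitz on $[-2,2]$, and $\ell(\pm1)\le\kappa/3$. Also, $\min(p_m,1-p_m)=1/(\ell(1)+\ell(-1))$. Put $t=1/(12\kappa)$.

**The expected gain.** Fix an object, and let $p=\mathbb P(\sigma_i=1)$. Then $p\ell(1)-(1-p)\ell(-1)=tg_i$ and $\min(p,1-p)\ge1/(2\kappa)$. For $|v|\le1$, let $G(v)=\mathbb E[\ell(r_i)-\ell(r_i-v)]$. Integrating over $V_i$ gives

$$G'(v)=p\big(\ell(1-v)-\ell(-v)\big)+(1-p)\big(\ell(-v)-\ell(-1-v)\big).$$

Thus $G'(0)=tg_i$. Almost everywhere, $-G''(v)$ is a weighted sum, with weights $p$ and $1-p$, of two nonnegative terms. These terms add up to $\ell'(1-v)-\ell'(-1-v)$, which lies in $[1,2\kappa]$. Therefore

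$$tg_iv-\kappa v^2\le G(v)\le tg_iv-v^2/(4\kappa). \tag{5}$$

**The noise.** Let $Z(v)=\Gamma(r,v)-\mathbb E\,\Gamma(r,v)$, and define

$$W=\sup_{v\in\operatorname{clip}(\mathcal F_m)}\Big\{Z(v)-\frac{\|v\|_2^2}{8\kappa}\Big\}\ge0 .$$

Since $|\ell(r_i)-\ell(r_i-v_i)|\le\kappa|v_i|$, Hoeffding's lemma gives

$$\mathbb E\exp\Big[\frac{N}{4\kappa^3}\Big(Z(v)-\frac{\|v\|_2^2}{8\kappa}\Big)\Big]\le1 .$$

So the expected maximum over a net of size $e^H$ is at most $4\kappa^3H/N$. The expression inside the supremum is $3\kappa$-Lipschitz in $\|\cdot\|_1$. Hence $\mathbb EW\le5\kappa^3H/N$.

**One phase.** For the reply $f$, let $v=\operatorname{clip}(f)$ and $o=f-v$. Since $|r_i|\le1$, the numbers $r_i-v_i$ and $-o_i$ never have opposite signs. Convexity then gives $\ell(r_i-f_i)\ge\ell(r_i-v_i)+\ell(-o_i)$.

Moreover, $\ell(-o_i)\ge(|o_i|-1)_+\ge t(|o_i|-v_i^2)$, because $|v_i|=1$ whenever $o_i\ne0$. By (5),

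$$\begin{aligned}\Gamma(r,f)&\le t\langle g,v\rangle-\frac{\|v\|_2^2}{8\kappa}+W-t\|o\|_1+t\|v\|_2^2\\&=t\Big(\langle g,v\rangle-\tfrac12\|v\|_2^2-\|o\|_1\Big)+W\ \le\ t\big(\mathcal L(F)-\mathcal L(F+f)\big)+W .\end{aligned}$$

Let $c=t\gamma/(2\kappa)$. By (1), the phase lowers the risk by at least

$$D=\big(\theta\,\Gamma(r,ch)-W\big)/t .$$

We have $D\le\kappa c/t\le\Delta$. Hence the positive part of the new excess risk is at most $\Delta-D$. By (5),

$$\mathbb ED\ge\frac{\theta t\gamma^2}{4\kappa}-\frac{\mathbb EW}{t}\ge\frac{\theta\gamma^2}{48\kappa^2}-\frac{60\kappa^4H}{N}. \tag{6}$$

**Iteration.** Let $x_n$ be the expected positive part of the excess risk after $n$ phases. Put $a=\theta/(48\kappa^2B^2)$ and $b=60\kappa^4H/N$. Letting $\gamma\uparrow\Delta/B$ in (6) and applying Jensen's inequality gives

$$x_{n+1}\le x_n-ax_n^2+b .$$

The sequence $x_n$ is nonincreasing. If $x_T>\sqrt{2b/a}$, then $x_{n+1}\le x_n-ax_n^2/2$ for all $n<T$. This gives $1/x_{n+1}\ge1/x_n+a/2$, and so $x_T\le2/(aT)$. Thus $x_T\le\max\{2/(aT),\sqrt{2b/a}\}$, which implies the stated bound. ∎

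### B.4 Proof of Theorem 4

In this proof, $C$ denotes constants that depend only on $q$, and $c_0\in(0,1)$ is a sufficiently small constant that depends only on $q$. The parameters are

$$\tau=c_0\gamma^3,\qquad c=\Big(\frac{\tau}{4q^2}\Big)^q,\qquad\rho=\frac{\theta c\tau}{2},\qquad\mu=\frac{\rho^{q+1}}{2\cdot16^qq^3}. \tag{7}$$

Let $\psi\in\mathcal C_q$. For $0<|x|<1$, conditions (R1)–(R3) give

$$|x|^q/q\le|\psi(x)|\le|x|^{1/q},\qquad 1/q\le x\psi'(x)/\psi(x)\le q .$$

Hence $|x|^{q-1}/q^2\le\psi'(x)\le q|x|^{1/q-1}$. Integrating, we get for $-1\le x_1<x_2\le1$

$$\frac{2}{q^3}\Big(\frac{x_2-x_1}{2}\Big)^q\le\psi(x_2)-\psi(x_1)\le2q^2(x_2-x_1)^{1/q}. \tag{8}$$

In particular, the labels $\psi^{-1}(tg)$ are well defined and lie in $[-1/2,1/2]$.

Fix one search. Normalize the organization's loss so that $\varphi=\ell'\in\mathcal C_q$. We show that the true pair is never eliminated, and then count the silent and the loud replies separately. Both counts use the following lemma.

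**Lemma 3.** *Let $X$ be an $n\times n$ matrix of rank at most $D$, where $D\ge1$. Suppose that $|X_{ij}|\le Q$ for all $i,j$, that $|X_{ii}|\ge a>0$ for all $i$, and that $|X_{ij}|\le b$ for $i<j$. If $8nb^2\le a^2$, then $n\le D\log_2(2nQ/a)$.*

*Proof.* Since $Q\ge a$, the claim is immediate if $n<2D$. Otherwise, let $Y$ be the lower triangular part of $X$, including the diagonal. All singular values of $Y$ are at most $nQ$. By the Eckart–Young theorem, the squares of the $n-D$ smallest ones sum to at most $\|X-Y\|_F^2\le n^2b^2$. By the inequality of arithmetic and geometric means,

$$a^n\le|\det Y|\le(nQ)^D(2nb^2)^{(n-D)/2}\le(nQ)^D(a/2)^{n-D}.$$

Rearranging proves the claim. ∎

**Step 1: the true pair survives.** Suppose that the class contains an $h$ with $\|h\|_\infty\le1$ and $\langle g,h\rangle\ge\gamma$. Every reply is optimal among its multiples, so $\langle\varphi(r-f),f\rangle=0$. Thus loud replies never eliminate $(\varphi,h)$.

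For a silent reply, convexity gives $\Gamma(r,f)\le\langle\varphi(r),f\rangle\le\rho$. By (8),

$$\Gamma(r,\pm ch)\ge c\big(\pm\langle\varphi(r),h\rangle-\tau/2\big).$$

Together with (1), this gives $|\langle\varphi(r),h\rangle|\le\tau/2+\rho/(\theta c)=\tau$. So $(\varphi,h)$ is never eliminated, and this search can end only with a useful reply.

**Step 2: there are few silent replies.** For $\chi,\psi\in\mathcal C_q$, let $x(u)=\psi^{-1}(tu)$ and $G(u)=\chi(x(u))$ on $[-1,1]$. For $u\neq0$, differentiating $\psi(x(u))=tu$ gives

$$|ux'|=|\psi/\psi'|\le q|x|,\qquad|u^2x''|=|\psi^2\psi''/(\psi')^3|\le q^5|x| .$$

Also, $|x(u)|\le|u|^{1/q}$. Therefore

$$|G(u)|\le|u|^{1/q^2},\qquad u^2|G''(u)|\le2q^6 .$$

The function $\chi$ itself satisfies the same two bounds.

Take the nodes $\pm(1+\sqrt\tau/q^3)^{-j}$ for $j=0,1,\dots$, stopping at the first pair of modulus at most $\tau^{q^2}$. Call them $u_1,\dots,u_{D_1}$. Then $D_1\le C\tau^{-1/2}\log(2/\tau)$.

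Interpolate linearly between neighboring nodes of the same sign, and use the value $0$ between the two innermost nodes. For any function satisfying the two bounds, the error is at most $\tau$. Write the interpolant of $G$ as $\sum_ab_a(u)G(u_a)$, where $b_a\ge0$ and $\sum_ab_a\le1$. Interpolating first $G$ and then $\chi$ gives

$$\Big|\chi(\psi^{-1}(tu))-\sum_{a,a'}b_a(u)\,b_{a'}(\psi^{-1}(tu_a))\,\chi(u_{a'})\Big|\le2\tau . \tag{9}$$

Suppose that there are $n=\lfloor t^2\gamma^2/(288\tau^2)\rfloor$ silent replies. Let $(\psi_i,h_i)$ be the corresponding candidates and $r^i$ the labels, in chronological order. Consider the matrix with entries $\langle\psi_j(r^i),h_j\rangle$. Its entries are at most $1$ in modulus, and its diagonal entries are at least $t\gamma$. For $i<j$, the entries are at most $\tau$ in modulus, because candidate $j$ survived reply $i$.

By (9), this matrix is entrywise within $2\tau$ of

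$$X_{ij}=\sum_{a,a'}\Big[b_{a'}\big(\psi_i^{-1}(tu_a)\big)\Big]\Big[\psi_j(u_{a'})\,\langle b_a(g),h_j\rangle\Big],$$

which has rank at most $D_1^2$. Lemma 3 applies with $Q=3$, $a=t\gamma/2$, and $b=3\tau$. It gives $n\le C\tau^{-1}\log^3(2/\tau)$.

On the other hand, $\gamma\ge\tau^{1/3}$ implies $n\ge t^2\tau^{-4/3}/288-1$. This is a contradiction when $c_0$ is small. Hence there are fewer than $\tau^{-2}$ silent replies.

**Step 3: a loud reply refutes its candidate.** Let $f$ be a loud reply to $r=\psi^{-1}(tg)$. For each object, we have

$$\big(\psi(r_i)-\psi(r_i-f_i)\big)f_i-2t|f_i|\mathbf 1\{|f_i|>2\}\ \ge\ \frac2{q^3}\Big(\frac\rho{16}\Big)^q|f_i|\,\mathbf 1\{|f_i|>\rho/2\}.$$

For $|f_i|\le2$, this follows from monotonicity and (8), applied to the points $r_i$ and $r_i-f_i/4$. For $|f_i|>2$, the number $r_i-f_i$ has modulus at least $1$ and sign opposite to $f_i$. The left side is then at least $(1/q-3t)|f_i|\ge t|f_i|$, which suffices.

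We average, using $\psi(r)=tg$ and $\|f\|_1>\rho$, and obtain

$$t\,U_2(g,f)-\langle\psi(r-f),f\rangle\ge2\mu .$$

The reply is not useful, so

$$\langle\psi(r-f),f\rangle<-\mu . \tag{10}$$

**Step 4: there are few loud replies.** Let $e=r-f$ be the fitting error of a reply. We have $\Gamma(r,f)\ge0$, $\ell(r_i)\le1/2$, and $\ell(x)\ge(|x|-1)/q$. It follows that $\|e\|_\infty\le qN$ and $\|f\|_\infty\le2qN$.

Let $\chi\in\mathcal C_q$. The product $\chi(e_i)f_i$ is positive only when $e_i$ and $f_i$ have the same sign. In that case both have modulus at most $|r_i|\le1/2$, so the product is at most $1/2$. Therefore

$$\mathbb E_N|\chi(e)f|\le1+|\langle\chi(e),f\rangle| . \tag{11}$$

Put $\lambda_N=\log(eN)$ and $\eta=c_0(\mu/\lambda_N)^3$. Define a rounding map $\pi$ as follows. If $|x|<\eta^q$, then $\pi(x)=0$. Otherwise, $\pi$ keeps the sign of $x$ and rounds $|x|$ down to the nearest number $\eta^q(1+\eta)^{j/q}$ with $j\ge0$ an integer. On $[-qN,qN]$, it takes at most $D=\lceil C\eta^{-1}\log(2N/\eta)\rceil$ values.

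If $|e_i|\ge\eta^q$, then (R2) gives $|\chi(e_i)-\chi(\pi(e_i))|\le\eta|\chi(e_i)|$. Otherwise, $|\chi(e_i)|\le\eta$ and $|f_i|\le1$. With (11), this gives

$$\big|\langle\chi(\pi(e)),f\rangle-\langle\chi(e),f\rangle\big|\le\eta\big(2+|\langle\chi(e),f\rangle|\big). \tag{12}$$

Suppose that there are $n=\lfloor\mu^2/(128\eta^2)\rfloor$ loud replies $f^i$, with errors $e^i$ and candidate derivatives $\psi_i$, in chronological order. Let

$$X_{ij}=\langle\psi_j(\pi(e^i)),f^i\rangle .$$

Column $j$ is a fixed linear function of the at most $D$ values of $\psi_j$ on the rounded errors. Hence $X$ has rank at most $D$. Its entries are at most $2(qN)^{q+1}$ in modulus.

For $i<j$, candidate $j$ survived reply $i$, so (12) gives $|X_{ij}|\le2\eta$. By (10) and (12), $|X_{ii}|\ge\mu-3\eta\ge\mu/2$. Lemma 3 now gives

$$n\le C\lambda_N^2\,\eta^{-1}\log^2(2/\eta).$$

On the other hand, $\mu\ge\lambda_N\eta^{1/3}$ implies $n\ge\lambda_N^2\eta^{-4/3}/128-1$. This is a contradiction when $c_0$ is small. Hence there are at most $C\lambda_N^6\mu^{-4}$ loud replies.

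**Step 5: the total number of rounds.** Steps 2–4 apply to every organization. Since $\tau^{-2}\le\mu^{-4}$, each phase lasts at most $C\lambda_N^6\mu^{-4}$ rounds.

If a phase starts with $\Delta(F)>\varepsilon$, then Lemma 1(i) and Step 1 show that some search ends with a useful reply. By Lemma 1(ii), the risk drops by at least $\mu^2/8$. So at most $8/\mu^2$ phases start with $\Delta(F)>\varepsilon$, and the total number of rounds is at most $C\lambda_N^6\mu^{-6}$.

By (7), $\mu$ equals $\theta^{q+1}(\varepsilon/B)^{3(q+1)^2}$ times a positive constant that depends only on $q$. This gives the stated bound. ∎
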